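\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Complexity Trichotomy for\\ Multi-Period Portfolio Selection from a Simulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An investor holds long positions in cash and risky assets over several periods, and knows the market only through a simulator that extends a given history by one period. Returns may depend on the past in any way. Let the horizon, the number of assets and the one-period payoffs be at most $n$, and ask for expected utility within $1/n$ of the optimum. We determine the worst-case number of simulator calls, up to constant factors in the exponent, for every $C^3$ utility whose relative risk aversion is bounded and at least one. It is $n^{\Theta(1)}$ for logarithmic utility, $n^{\Theta(\log\log n)}$ for the other Constant Relative Risk-Aversion (CRRA) utilities in this class, and $n^{\Theta(\log n)}$ for all the remaining ones. The algorithms nest single-period KL or R\'enyi information projections, and their bounds do not involve the number of market states. The lower bounds apply to every randomized algorithm and use at most three assets.
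\end{abstract}

\section{Introduction}

A long-term investor has to weigh tomorrow's payoff together with what tomorrow reveals about later opportunities. In the model of Mossin, Samuelson and Merton \cite{Mossin,Samuelson,Merton}, a portfolio $\bb_t$ is chosen before each payoff vector $\X_t$ is drawn. The goal is to maximize $\E[u(W)]$, where $W=\prod_{t=1}^T\ip{\bb_t}{\X_t}$.

Information theory describes one period of this problem well. Logarithmic utility leads to KL divergence \cite{Kelly,Cover}, and CRRA utility in a horse race leads to R\'enyi divergence \cite{BLP}. Yang and Gastpar \cite{YG} showed that single-period CRRA selection with an arbitrary payoff matrix is a R\'enyi information projection. They also proposed to compute it by alternately tilting the market law and solving a logarithmic problem. Their model has one period and a known payoff law. We ask how far such projections reach when there are many dependent periods and the law can only be sampled.

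With dependent returns, only the logarithmic investor can ignore the future \cite{Hakansson}. In complete markets, other investors can be handled by direct Monte Carlo simulation \cite{DGR}. In incomplete markets one usually regresses on basis functions \cite{BGSS} and checks the result by duality \cite{HKW}, so the accuracy depends on the basis. Nested sampling needs no basis, but its cost is exponential in $T$ \cite{KMN,SN}.

The nearest general guarantees evaluate an iterative method recursively, and only at the histories where it is needed. Goldberg and Chen \cite{GC} did this for optimal stopping. Zhang and Jaillet \cite{ZJ} and Cetin, Chen and Goldberg \cite{CCG} did it for multistage convex programs and for online packing. Their general bounds are exponential in $\mathrm{poly}(1/\epsilon)$ for a total error of $\epsilon T$, and \cite{ZJ} also treats smooth and strongly convex objectives. For utility maximization in arbitrary markets at inverse-polynomial accuracy, we know of no earlier subexponential upper bound, and of no earlier superpolynomial lower bound for a given smooth utility.

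Our main result, Theorem~\ref{thm:main}, is a classification. Among $C^3$ utilities with bounded relative risk aversion at least one, there are exactly three levels of difficulty: logarithmic, power, and everything else. Theorem~\ref{thm:general} shows that $O(\log n)$ nested KL projections suffice throughout this class. Theorem~\ref{thm:crra} shows that $O(\log\log n)$ nested R\'enyi projections suffice for its power utilities. Theorem~\ref{thm:lower} gives matching lower bounds for each individual utility. In particular, an arbitrarily small departure from constant risk aversion changes the complexity.

\section{Problem Formulation}

\subsection{Notation}
The portfolio simplex is $\Delta^{m-1}$, and logarithms are natural. The relative risk aversion of $u$ is $\rho_u(w)=-wu''(w)/u'(w)$. Constants, including those in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, depend only on $u$. A quantity is \emph{polynomial} if it is at most $n^C$ for a constant $C$. A parameter is \emph{polynomially small} if it equals $n^{-C}$ for a sufficiently large constant $C$. Such parameters are fixed in the order in which they are introduced.

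\subsection{Preliminaries}

\begin{defn}[Market]
A \textbf{market} is a finite rooted tree with all leaves at depth $T$. Its nodes are histories. Each internal node $h$ has a law $p(\cdot|h)$ on its children. Each non-root node has a payoff vector $\x(h)\in\mathbb R_+^m$, whose first coordinate (cash) is $1$. The market has \textbf{size} at most $n$ if $T,m\le n$ and all payoffs lie in $[0,n]$. The number of nodes is unrestricted.
\end{defn}

A strategy starts with unit wealth and chooses a portfolio in $\Delta^{m-1}$ at each node that it visits. The attainable terminal wealths form a convex set, because initial wealth can be divided between strategies.

\begin{defn}[Simulation Complexity]
An algorithm knows $u,n,T,m$ and observes the labels and payoffs of the realized nodes. It may \textbf{call the simulator} at any node $h$ that it has seen, in reality or in simulation. The call returns an independent sample $h'\sim p(\cdot|h)$ together with $\x(h')$. The algorithm is \textbf{$\epsilon$-optimal} in a market if its expected utility, over all randomness, is within $\epsilon$ of that of the best strategy.

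Let $Q_u(n)$ be the infimum of the worst-case expected number of calls, over algorithms that are $(1/n)$-optimal in every market of size at most $n$.
\end{defn}

\begin{defn}[Utility Class]
The class $\mathcal U$ consists of the functions $u\in C^3(0,\infty)$ with $u'>0$ and $1\le\rho_u\le\bar\rho$ for some finite $\bar\rho$. We normalize $u(1)=0$ and $u'(1)=1$. The member with $\rho_u\equiv\rho$ is the CRRA utility $u_\rho$.
\end{defn}

For $u\in\mathcal U$, put $y(w)=wu'(w)$. Since $d\log y/d\log w=1-\rho_u$, the function $y$ is nonincreasing, with $y(1)=1$ and $y(w)\le w^{1-\bar\rho}$ for $w\le1$.

\begin{lemma}[Cash Reserve]\label{lem:reserve}
For $u\in\mathcal U$, $w\ge0$ and $0<\xi\le1/2$,
\begin{equation}\label{eq:reserve}
u(\xi+(1-\xi)w)\ge u(w)-2\xi .
\end{equation}
Moreover, at a polynomially small loss of utility, we may assume in upper bounds that all payoffs lie in $[1/B,B]$ with $B$ polynomial.
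\end{lemma}

\begin{proof}
For $w\le1$ the reserve increases wealth. For $w>1$ it leaves wealth above $1$, where $y\le1$, and lowers log-wealth by at most $-\log(1-\xi)\le2\xi$. This proves \eqref{eq:reserve}.

Replace each payoff $x$ by $(1-\delta)x+\delta$. Every portfolio in the new market can be held in the old one. Conversely, consider the old strategy that sets $\xi$ aside and invests the rest optimally. If $\delta T\le1/2$, its portfolios lose at most a factor $(1-\delta)^T\ge1/2$ in the new market. The optimum therefore drops by at most $2\xi+2\delta T\,y(\xi/2)$. Take $\xi$ and then $\delta$ polynomially small.
\end{proof}

Both algorithms use the following subroutine. Its empirical problem is the single-period projection of \cite{YG}, for a weighted sample.

\begin{lemma}[Sampled Projection]\label{lem:sample}
Fix $\rho\ge1$. Let $(Z,\X)$ be a random pair with $Z\ge0$ and $\X\in[1/B,B]^m$, where $m$, $B$ and $\E Z^2$ are polynomial. Put $F(\bb)=\E[Z\,u_\rho(\ip{\bb}{\X})]$. Let $\hat\bb$ maximize the empirical version $\hat F$ of $F$ on $N$ independent samples. For every polynomially small $\eta$, a polynomial $N$ ensures that, for every fixed $\bb$,
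\[
\E[F(\bb)-F(\hat\bb)]\le\eta,\qquad \E\ip{\nabla F(\hat\bb)}{\bb-\hat\bb}\le\eta .
\]
\end{lemma}

\begin{proof}
The function $u_\rho$ is $B^\rho$-Lipschitz on $[1/B,B]$. Let $\epsilon_j$ be independent fair signs. Symmetrization, the contraction principle \cite[Thm.~4.12]{LT} and the sub-Gaussian maximal inequality give
\[
\gamma:=\E[\max F-F(\hat\bb)]\le\E\max(\hat F-F)
\le\frac{2B^\rho}{N}\,\E\max_{i}\sum_{j=1}^N\epsilon_jZ_jX_{j,i}
\le2B^{\rho+1}\sqrt{\frac{2\,\E Z^2\log m}{N}} .
\]
Along a segment of the simplex parametrized by $[0,1]$, the second derivative of $F$ is at least $-H$, where $H=\rho B^{\rho+3}\E Z$. Moving a fraction $t\in(0,1]$ from $\hat\bb$ toward $\bb$ gives $\E\ip{\nabla F(\hat\bb)}{\bb-\hat\bb}\le\gamma/t+tH/2$. Choose $t$ and then $N$.
\end{proof}

\section{Main Results}

\begin{theo}[Trichotomy]\label{thm:main}
For every $u\in\mathcal U$, as $n\to\infty$,
\[
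Q_u(n)=
\begin{cases}
n^{\Theta(1)}, & \rho_u\equiv1;\\
n^{\Theta(\log\log n)}, & \rho_u\equiv\rho>1;\\
n^{\Theta(\log n)}, & \rho_u\text{ not constant}.
\end{cases}
\]
\end{theo}

\begin{remark}[Origin of the three cases]
Suppose that the marginal value of wealth at a future date fluctuates by $d$. We will see that it is expensive to learn whether this fluctuation can be hedged. For a power investor the answer changes today's marginal value by order $d^2$. If risk aversion varies with wealth, the ban on short sales can make the change of order $d$. Nesting this effect until it falls below $1/n$ takes about $\log\log n$ and $\log n$ levels, respectively. For a logarithmic investor the marginal value of wealth does not depend on future opportunities at all.
\end{remark}

\begin{remark}[The restriction $\rho_u\ge1$]
If $u$ is increasing and concave with $\limsup_{w\to\infty}\rho_u(w)<1$, then $2^{\Omega(n)}$ calls are necessary. To see this, toss $t=\lfloor n/2\rfloor$ fair coins, and allow a bet of up to half of wealth on either side of the first. After one hidden sequence of outcomes, let an asset pay $n$ for $t$ periods. Here $y$ grows at least like a positive power, so $2^{-t}y(n^t/2)\to\infty$ and the hidden sequence dictates the first bet. An algorithm with $q$ calls finds that sequence with probability $O(q2^{-t})$.
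\end{remark}

Theorem~\ref{thm:main} follows from the next three theorems. Its proof is at the end of this section.

\subsection{Nested KL Projections}

\begin{theo}[General Utility]\label{thm:general}
For every $u\in\mathcal U$, $Q_u(n)\le n^{O(\log n)}$. For $u=\log$, $Q_u(n)\le n^{O(1)}$.
\end{theo}

\begin{proof}
\emph{Clipping.} Take $\xi$ and then $\zeta\le1/y(\xi)$ polynomially small. Let $\tilde y$ be $y$ clipped to $[\zeta,1/\zeta]$, and put $\tilde u(w)=\int_1^w\tilde y(t)\,dt/t$. Then $u\le\tilde u$ everywhere, and $\tilde u\le u+\zeta T\log B$ on $[\xi,B^T]$. Inequality \eqref{eq:reserve} also holds for $\tilde u$. Hence, if $W$ is $\epsilon$-optimal for $\tilde u$, then $\xi+(1-\xi)W$ is $(\epsilon+2\xi+\zeta T\log B)$-optimal for $u$. It suffices to treat $\tilde u$.

Let $I=(\tilde u')^{-1}$ and
\[
\Psi(P)=P\,I(P)=\tilde y(I(P))\in[\zeta,1/\zeta].
\]
As a function of $\log w$, $\log\tilde u'$ has slopes in $[-\bar\rho,-1]$. Therefore $\log\Psi$, as a function of $\log P$, has slopes in $[0,1-1/\bar\rho]$.

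\emph{The algorithm.} We run funds $0,1,2,\dots$ side by side, each with unit initial wealth. Let $W_k$ be the terminal wealth of fund $k$, and define
\begin{equation}\label{eq:update}
Y_0=1,\qquad Y_{k+1}=\Psi(Y_k/W_k).
\end{equation}
Thus $Y_k$ depends only on funds $0,\dots,k-1$. To make a decision, fund $k$ simulates $N$ independent continuations of the market and of these earlier funds, starting from the current node and their current wealths. From each continuation it records $Y_k$ and the first payoff vector. It then applies Lemma~\ref{lem:sample} with $\rho=1$ and $Z=Y_k$.

If $C_k$ bounds the calls for one decision of funds $0,\dots,k$, and $C_{-1}=0$, we may take $C_k=C_{k-1}+NT(1+C_{k-1})$. So $C_k\le n^{O(k+1)}$.

\emph{Two inequalities.} Let $W^\star$ be the terminal wealth of a deterministic optimal strategy $\bb^\star$ for $\tilde u$. Put $Y^\star=\tilde y(W^\star)$, so that $Y^\star=\Psi(Y^\star/W^\star)$. First-order optimality over the convex set of attainable wealths gives
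\begin{equation}\label{eq:opt}
\E[Y^\star(W_k/W^\star-1)]\le0 .
\end{equation}
Let $\mathcal F_t$ contain the history and all funds' decisions in the first $t$ periods. Given $\mathcal F_t$, the next portfolio $\hat\bb$ of fund $k$ is independent of $(Y_k,\X_{t+1})$, and its samples have the conditional law of this pair. By Lemma~\ref{lem:sample} and $Y_k\ge\zeta$,
\[
\E\Big[Y_k\frac{\ip{\bb^\star}{\X_{t+1}}}{\ip{\hat\bb}{\X_{t+1}}}\,\Big|\,\mathcal F_t\Big]\le(1+\eta/\zeta)\,\E[Y_k|\mathcal F_t].
\]
The ratio of the two wealths at time $t$ is $\mathcal F_t$-measurable. Multiplying by it and iterating over $t$ yields
\begin{equation}\label{eq:kelly}
\E[Y_k(W^\star/W_k-1)]\le\eta':=2T\eta/\zeta^2 .
\end{equation}

\emph{Contraction.} Put $\phi(t)=e^t-1-t$ and
\[
\alpha_k=\log(Y_k/Y^\star),\qquad v_k=\log(W_k/W^\star),\qquad D_k=\E[Y^\star\phi(\alpha_k)].
\]
We have the identity
\[
\phi(\alpha-v)+\phi(v)=\phi(\alpha)+e^\alpha(e^{-v}-1)+(e^v-1).
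\]
Together with \eqref{eq:opt} and \eqref{eq:kelly}, it gives
\[
\E[Y^\star\phi(\alpha_k-v_k)]+\E[Y^\star\phi(v_k)]\le D_k+\eta' .
\]
By the slope bound on $\Psi$, $\alpha_{k+1}=\theta(\alpha_k-v_k)$ for a random $\theta\in[0,1-1/\bar\rho]$. Convexity gives $\phi(\theta t)\le\theta\phi(t)$, so $D_{k+1}\le(1-1/\bar\rho)(D_k+\eta')$. Consequently
\[
\zeta\,\E\phi(v_k)\le D_k+\eta'\le(1-1/\bar\rho)^kD_0+\bar\rho\eta',
\qquad D_0\le\E(Y^\star-1)^2\le\zeta^{-2}.
\]
Since $\phi(v)\ge v^2/(2+|v|)$, we have $|v|\le\phi(v)+\sqrt{2\phi(v)}$. Hence
\[
\E[\tilde u(W^\star)-\tilde u(W_k)]\le\zeta^{-1}\E|v_k|\le\zeta^{-1}\Big(\E\phi(v_k)+\sqrt{2\,\E\phi(v_k)}\Big).
\]
This is polynomially small for some $k=O(\log n)$ and polynomially small $\eta$. For $u=\log$ we have $Y^\star=1$ and $D_0=0$, so fund $0$ suffices.
\end{proof}

\begin{remark}[Relation to the single-period alternation]
Fund $k$ is an approximate Kelly investor under the law $p$ tilted by $Y_k$. For $u_\rho$ without clipping, \eqref{eq:update} reads $Y_{k+1}=Y_k^{1-1/\rho}(W_k^{1-\rho})^{1/\rho}$. This is a geometrically damped form of the auxiliary update in \cite{YG}.
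\end{remark}

\subsection{Nested R\'enyi Projections}

Let $u=u_\rho$ with $s=\rho-1>0$. The task is now to minimize $\E W^{-s}$. A \emph{policy} $\pi$ draws its portfolio afresh at each visit to a node, from a law that depends only on the node. Let $L^\pi(h)$ be the value of $\E W^{-s}$ when $\pi$ starts at $h$ with unit wealth. Backward induction gives a policy that attains the minimum $L^\star(h)$ at every node. Define
\[
\operatorname{gap}(\pi)=\max_h\log\frac{L^\pi(h)}{L^\star(h)},\qquad
H^\pi_h(\bb)=\sum_{h'}p(h'|h)\,L^\pi(h')\,\ip{\bb}{\x(h')}^{-s}.
\]
By \cite[Thm.~2]{YG}, minimizing $H^\pi_h$ is a R\'enyi projection of order $\rho$. The next proposition measures the effect of making this projection at every node. For exact projections, the bound does not involve the horizon.

\begin{prop}[Policy Improvement]\label{prop:newton}
Suppose that all payoffs are positive and $\operatorname{gap}(\pi)\le d$. Let $\tau$ be a policy with $\E_{\bb\sim\tau(h)}H^\pi_h(\bb)\le(1+\eta)\min H^\pi_h$ at every internal node, where $T\eta\le1$. Then
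\[
\operatorname{gap}(\tau)\le\min\big\{(1-1/\rho)\,d,\ (e^d-1)^2\big\}+4e^d\sqrt{T\eta}.
\]
\end{prop}

\begin{proof}
Let the policy $\pi^+$ choose a minimizer $\bb^+(h)$ of $H^\pi_h$. Write $\min H_h^\pi=e^{-a(h)}L^\pi(h)$, so that $a(h)\ge0$. Define the tilted transition law
\[
r(h'|h)=p(h'|h)\,L^\pi(h')\,\ip{\bb^+(h)}{\x(h')}^{-s}\big/\min H^\pi_h .
\]
Fix a starting node $h$, and let $A$ be the sum of $a$ over the internal nodes of the path from $h$. For any policy $\pi'$, let $V$ be the ratio of its terminal wealth to that of $\pi^+$. Then
\begin{equation}\label{eq:tilt}
L^{\pi'}(h)/L^\pi(h)=\E_r[V^{-s}e^{-A}],\qquad \E_rV\le1 .
\end{equation}
The identity follows by telescoping. The inequality follows from the first-order condition for $\bb^+$, which says that $\E_r[\ip{\bb}{\X}/\ip{\bb^+}{\X}]\le1$ at each node and for each $\bb$.

\emph{Linear bound.} Put
\[
D=\log\frac{L^\pi(h)}{L^\star(h)},\qquad f(h)=\E_re^{-A}=\frac{L^{\pi^+}(h)}{L^\pi(h)}\in[e^{-d},1].
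\]
The gap of $\pi^+$ at $h$ is $D+\log f(h)$. Apply \eqref{eq:tilt} to an optimal policy. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\E_re^{-A/\rho}\le(\E_r[V^{-s}e^{-A}])^{1/\rho}(\E_rV)^{s/\rho}\le e^{-D/\rho}.
\end{equation}
Since $A\ge0$, this implies $f(h)\le e^{-D/\rho}$. Thus $\operatorname{gap}(\pi^+)\le(1-1/\rho)d$.

\emph{Quadratic bound.} The expected increment of $f$ under $r$ at any internal node is $(e^a-1)f\ge e^{-d}a$, and $f=1$ at the leaves. Hence $e^{-d}\E_rA\le1-f(h)\le1-e^{-d}$. That is, $\E_rA\le e^d-1$ from every starting node. Conditioning on the node $h_t$ at time $t$,
\[
\E_rA^2\le2\,\E_r\sum_t a(h_t)\sum_{t'\ge t}a(h_{t'})\le2(e^d-1)^2 .
\]
Jensen's inequality in \eqref{eq:holder} gives $D\le\E_rA$. Also $\log f(h)\le f(h)-1\le-\E_rA+\E_rA^2/2$. Thus $\operatorname{gap}(\pi^+)\le(e^d-1)^2$.

\emph{Inexact projections.} For $\pi'=\tau$, the hypothesis gives $\E_rV^{-s}\le(1+\eta)^T\le1+2T\eta$. The function $\psi(v)=v^{-s}-1+s(v-1)$ is nonnegative, and $\E_r\psi(V)\le2T\eta$. For $v\le1$ we have $\psi(v)\ge s^2(1-v)^2/2$. Therefore $(v^{-s}-1)_+\le\psi(v)+\sqrt{2\psi(v)}$ for all $v>0$. By \eqref{eq:tilt},
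\[
L^\tau(h)/L^\pi(h)\le f(h)+\E_r(V^{-s}-1)_+\le f(h)+4\sqrt{T\eta}\le f(h)\big(1+4e^d\sqrt{T\eta}\big).
\]
Taking logarithms completes the proof.
\end{proof}

\begin{theo}[CRRA Utility]\label{thm:crra}
For every $\rho>1$, $Q_{u_\rho}(n)\le n^{O(\log\log n)}$.
\end{theo}

\begin{proof}
\emph{Random closure.} Take $\xi$ and then $\zeta$ polynomially small. Modify the market so that in each period it closes with probability $\zeta$. In that period and afterwards, all assets pay $1$. The modified market can be simulated from the original one.

The strategy with cash reserve $\xi$ shows that the optimal value at the root rises by at most $2s\xi+T\zeta\xi^{-s}$. Conversely, the value of a policy in the original market is at most $(1-\zeta)^{-T}$ times its value in the modified one. It therefore suffices to find a policy with polynomially small gap in the modified market. There $\zeta\le L^\star\le1$ at every node, so the cash policy has gap at most $\log(1/\zeta)=O(\log n)$.

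\emph{Evaluating a policy.} Suppose that $\operatorname{gap}(\pi)\le\log(1/\zeta)$, so that $\zeta\le L^\pi\le1/\zeta$. Define an estimator $Z(h)$ recursively, with $Z=1$ at the leaves. At an internal node, draw $\bb\sim\pi(h)$ and $h'\sim p(\cdot|h)$. Round $\ip{\bb}{\x(h')}^{-s}$ at random to an adjacent integer $J$ with the same mean. Return the sum of $J$ independent copies of $Z(h')$.

By induction, $\E Z(h)=L^\pi(h)$. Let $W_t$ be the wealth of $\pi$ after $t$ periods from $h$. The expected number of copies started $t$ periods below $h$ is $\E W_t^{-s}$. This is at most $\zeta^{-2}$, because $\E[W_t^{-s}L^\pi(h_t)]=L^\pi(h)$. Moreover,
\[
\operatorname{Var}Z(h)=\operatorname{Var}(JL^\pi(h'))+\E[J\operatorname{Var}Z(h')],
\]
where the last variance is taken with $h'$ fixed. Iterating gives $\operatorname{Var}Z(h)\le T\zeta^{-4}(B^s+1)^2$. So $Z(h)$ has a polynomial second moment, and it uses a polynomial expected number of calls and of draws from $\pi$.

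\emph{Improving a policy.} To draw from $\tau(h)$, sample independent pairs $(Z(h'),\x(h'))$ with $h'\sim p(\cdot|h)$, and apply Lemma~\ref{lem:sample}. Since $\min H_h^\pi\ge L^\star(h)\ge\zeta$, polynomially many samples satisfy the hypothesis of Proposition~\ref{prop:newton} with polynomially small $\eta$. Each round of improvement thus multiplies the expected cost of a decision by a fixed polynomial.

\emph{Counting rounds.} Start from the cash policy, and choose $\eta$ so that $\eta'=4\zeta^{-1}\sqrt{T\eta}\le1/(16\rho)$ is polynomially small. One round replaces a gap bound $d\ge1/8$ by $(1-1/(2\rho))d$. It replaces a bound $d\le1/8$ by $\max\{4d^2,2\eta'\}$. The bounds never exceed $\log(1/\zeta)$. They reach $1/8$ after $O(\log\log n)$ rounds, and $2\eta'$ after $O(\log\log n)$ more.
\end{proof}

\subsection{Lower Bounds}

\begin{theo}[Lower Bounds]\label{thm:lower}
Let $u\in\mathcal U$ with $u\ne\log$. There are $\gamma\in(0,1)$ and a compact interval in $(0,\infty)$, depending only on $u$, with the following property. Let $\ell\ge2$ and $k\ge1$ be integers, and put $T=k(2\ell+1)+3$. Suppose that either
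\begin{enumerate}
\item[(a)] $\rho_u$ is constant, $m=3$ and $\epsilon\le\gamma^{2^k}$; or
\item[(b)] $\rho_u$ is not constant, $m=2$ and $\epsilon\le\gamma^kT^{-6}$.
\end{enumerate}
If an algorithm is $\epsilon$-optimal in all markets with $T$ periods, $m$ assets and payoffs in that interval, then its worst-case expected number of calls is at least $\ell^{k/2}/16$.
\end{theo}

Both parts use one construction. In a \emph{signal period}, all assets pay $1$. In a \emph{trading period}, a fair sign $\omega$ is drawn and determines the payoffs. Put
\[
\kappa=\ell^{-1/2},\qquad \lambda(M)=(2+\sin M)/4 .
\]

\begin{defn}[Blocks]
A \textbf{block} has a level $i\ge0$ and a type $z\in\{+,-\}$. The two blocks of level $0$ are given markets with at most two periods. A block of level $i\ge1$ begins with $\ell$ steps. Step $t$ consists of a signal period that reveals a fair sign $e_t$, followed by a trading period with sign $\omega_t$. All these signs are independent. Set
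\[
S_t=\kappa\sum_{j\le t}\omega_j,\qquad
M_t=\begin{cases}\kappa\sum_{j\le t}e_j\omega_j,& z=+;\\[2pt] \kappa\sum_{j\le t}e_j,& z=-.\end{cases}
\]
A final signal period follows. With probability $1-c$, it leads to an \textbf{exit market} with two periods, which is determined by $S_\ell$. With probability $c$, it leads to a block of level $i-1$, whose type is $+$ with probability $\lambda(M_\ell)$.
\end{defn}

The variable $M_\ell$ has the same law in both types, but it can be hedged only in type $+$.

The market $\mathcal M_z$ has one trading period with sign $\omega$, followed by a block of level $k$ and type $z\omega$. Shorter branches are padded with signal periods to length $T$. Let $J_z(\bb)$ be the best expected utility in $\mathcal M_z$ when the first portfolio is $\bb$, and put $R_z=\max J_z-J_z$.

\begin{prop}[Hiding the Type]\label{prop:hide}
Suppose that all payoffs in $\mathcal M_\pm$ are positive and $\min_{\bb}(R_++R_-)>8\epsilon$. If an algorithm is $\epsilon$-optimal in all $T$-period markets that use only the payoff vectors of $\mathcal M_\pm$, then its worst-case expected number of calls is at least $\ell^{k/2}/16$.
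\end{prop}

The proof is in Appendix~\ref{app:hide}. It remains to bound $R_++R_-$ from below.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $\rho_u\equiv\rho$, $s=\rho-1$ and $c=1$. A trading period has payoffs $(1,1+\omega/2,1-\omega/2)$. The investor can thus multiply wealth by $1+g\omega$ for any $|g|\le1/2$. Let $L_{i,z}$ be the optimal value of $\E W^{-s}$ in a block.

At level $0$, type $-$ pays $1$ on every asset. Type $+$ offers, for one period, an asset paying $2$ or $1/2$ with equal probabilities. Hence $2^{-s}\le L_{0,+}<L_{0,-}=1$.

For $L,L'\in[2^{-s},1]$, differentiation gives
\[
\min_{|g|\le1/2}\frac{L(1+g)^{-s}+L'(1-g)^{-s}}2=\Big(\frac{L^{1/\rho}+L'^{1/\rho}}2\Big)^{\rho}.
\]
The stationary point is feasible because $(1+g)/(1-g)=(L/L')^{1/\rho}\in[1/2,2]$.

In a block of type $+$, each step takes this power mean of the continuation values at $M\pm\kappa$. In a block of type $-$, cash is optimal and each step takes their arithmetic mean. With $Y=\lambda(M_\ell)L_{i,+}+(1-\lambda(M_\ell))L_{i,-}$, we obtain
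\[
L_{i+1,+}=(\E Y^{1/\rho})^\rho,\qquad L_{i+1,-}=\E Y .
\]
All values stay in $[2^{-s},1]$, where $t\mapsto t^{1/\rho}$ is strongly concave. So $d_i=L_{i,-}-L_{i,+}$ satisfies $d_{i+1}=\Omega(\operatorname{Var}Y)$. Also
\[
\operatorname{Var}Y=\frac{d_i^2}{16}\,\E\sin^2M_\ell=\frac{d_i^2}{32}\big(1-\cos^\ell(2\kappa)\big)\ge\frac{1-e^{-2}}{32}\,d_i^2,
\]
because $0\le\cos t\le e^{-t^2/2}$ on $[0,\pi/2]$. Thus $d_k\ge\gamma_0^{2^k}$ for a constant $\gamma_0>0$.

At the root, $J_z$ is concave in $g$ with bounded second derivative, and $J_z'(0)=-zd_k/2$. The sum $J_++J_-$ is therefore largest at $g=0$, while $\max J_z\ge J_z(0)+\Omega(d_k^2)$. Hence $R_++R_-=\Omega(d_k^2)$ everywhere, and Proposition~\ref{prop:hide} applies for small enough $\gamma$.
\end{proof}

For a CRRA investor, the first derivative of a value function determines the second. The next lemma, proved in Appendix~\ref{app:local}, says that for every other utility in $\mathcal U$ the two can be varied independently.

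\begin{lemma}[Prescribed Slope and Curvature]\label{lem:local}
Let $u\in\mathcal U$ with $\rho_u$ not constant. There are constants $y_0,K,c_0>0$ such that, for all $|\alpha|,|\beta|\le c_0$, some two-period, two-asset market $\mathcal G(\alpha,\beta)$ has optimal expected utility
\[
\mathrm{const}(\alpha,\beta)+y_0x+K\big(\alpha x-(1+\beta)x^2/2\big)+O(|x|^3)
\]
from initial wealth $1+x$, uniformly for $|x|\le c_0$. All payoffs come from a fixed finite set of positive numbers.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $c=\min\{c_0,1/200\}$, and let $\sigma\le c/(2T)$ be chosen below. A trading period has payoffs $(1,1+\sigma\omega)$. The blocks of level $0$ are $\mathcal G(\pm\sigma/2,0)$. The exit market is $\mathcal G(0,-c\sin S_\ell)$.

\emph{A quadratic model.} With wealth $w$ and risky fraction $b\in[0,1]$, a trading period adds $\sigma bw\omega$ to wealth. In the quadratic model it adds $g\omega$ instead, where $g=\sigma b\in[0,\sigma]$. Also, each market $\mathcal G(\alpha,\beta)$ is replaced by the terminal utility $\alpha x-(1+\beta)x^2/2$, where $x\in\mathbb R$ is wealth minus $1$.

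Use the same fractions $b$ in both models. On entering a market $\mathcal G$, the two values of $x$ are at most $2\sigma T$ in absolute value and differ by at most $2\sigma^2T^2$. Both have mean zero, so the term $y_0x$ contributes nothing. The constant terms do not depend on the strategy, and $|\alpha|\le\sigma$. Hence the true regrets $R_z$ equal $K$ times those of the quadratic model, up to $O(\sigma^3T^3)$. We now work in that model.

\emph{Curvature.} Let $V_{i,z}(x)$ be the value function of a block. We claim that it is differentiable and that $-V_{i,z}'$ has slopes in $[1-c,1+c]$. This holds at level $0$. For the induction, write
\[
V_{i+1,z}(x)=\max_{G\in\mathcal K}\E\,U(x+G).
\]
Here $U$ is the random value function after the $\ell$ steps. It is a mixture of functions that have the claimed property. The set $\mathcal K$ consists of the gains $\sum_tg_t\omega_t$, with $g_t\in[0,\sigma]$ chosen before $\omega_t$ is drawn. It is compact and convex.

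The function $V_{i+1,z}(x)+(1+c)x^2/2$ is convex, being a maximum of convex functions. Since $\E G=0$,
\[
\E\,U(x+G)+\tfrac{1-c}2x^2=\E\big[U(x+G)+\tfrac{1-c}2(x+G)^2\big]-\tfrac{1-c}2\E G^2
\]
is jointly concave in $(x,G)$. So $V_{i+1,z}(x)+(1-c)x^2/2$ is concave, which proves the claim. It also follows that $V_{i+1,z}'(0)=\E\,U'(G^\star)$, where $G^\star$ is the maximizer at $x=0$.

\emph{One level.} Put $d_i=V_{i,+}'(0)-V_{i,-}'(0)$, so that $d_0=\sigma$. We show by induction that
\begin{equation}\label{eq:linear}
c^2d_i/100\le d_{i+1}\le d_i .
\end{equation}
Let $a=cd_i/4\in(0,\sigma]$ and $\mu=c(V_{i,+}'(0)+V_{i,-}'(0))/2$. Write $M=M_\ell$ and $S=S_\ell$. Then
\begin{align*}
U'(x)&=-(1-c)(1-c\sin S)\,x+c\big[\lambda(M)V'_{i,+}(x)+(1-\lambda(M))V'_{i,-}(x)\big]\\
&=\mu+a\sin M-x+cx\sin S+\varrho(x),\qquad|\varrho(x)|\le2c^2|x| .
\end{align*}
Let $\Pi$ be the $L^2$ projection onto $\mathcal K$. Optimality means that $G^\star=\Pi(G^\star+U'(G^\star))$. Constants are orthogonal to $\mathcal K$, so
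\[
G^\star=\Pi\big(a\sin M+cG^\star\sin S+\varrho(G^\star)\big).
\]
Put $G^\circ=\Pi(a\sin M)$. Since $\Pi$ is nonexpansive and $\Pi(0)=0$, we have $\|G^\circ\|\le a$ and $\|G^\star-G^\circ\|\le2c\|G^\star\|$. Hence $\|G^\star\|\le2\|G^\circ\|$, and
\begin{equation}\label{eq:slope}
\big|V_{i+1,z}'(0)-\mu-c\,\E[G^\circ\sin S]\big|\le8c^2\|G^\circ\| .
\end{equation}

In type $-$, $M$ depends only on the signals, so $\sin M$ is orthogonal to $\mathcal K$. Thus $G^\circ=0$ and $V'_{i+1,-}(0)=\mu$.

In type $+$, put $\theta_t=\sin\kappa\,\cos^{\ell-t}\kappa$. The addition formula for the sine gives
\[
\sin M=\sum_{t=1}^\ell\theta_te_t\cos(M_{t-1})\,\omega_t,\qquad
\sin S=\sum_{t=1}^\ell\theta_t\cos(S_{t-1})\,\omega_t .
\]
Martingale increments are orthogonal, so $\Pi$ clips each coefficient to $[0,\sigma]$. As $a\le\sigma$, the coefficients of $G^\circ$ are $a\theta_t(e_t\cos M_{t-1})_+$. The variables $e_t$, $M_{t-1}$ and $S_{t-1}$ are independent, and $\E\cos M_{t-1}=\E\cos S_{t-1}=\cos^{t-1}\kappa$. Therefore
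\[
a\ge\E[G^\circ\sin S]=\frac a2\sum_{t=1}^\ell\theta_t^2\,\E|\cos M_{t-1}|\,\E\cos S_{t-1}
\ge\frac a2\,\ell\sin^2\kappa\,\cos^{2\ell}\kappa\ge\frac a{12}.
\]
We used $\cos^\ell\kappa\ge1/2$ and $\ell\sin^2\kappa\ge\sin^21>2/3$. By \eqref{eq:slope}, $ca/25\le d_{i+1}\le2ca$, which implies \eqref{eq:linear}.

\emph{The root.} In the quadratic model, $J_z(g)=\frac12[V_{k,z}(g)+V_{k,-z}(-g)]$ for $g\in[0,\sigma]$, and $J_z'(0)=zd_k/2$. The concave sum $J_++J_-$ is largest at $0$. The curvature bound gives $J_+(d_k/4)\ge J_+(0)+d_k^2/16$. Put $\gamma_0=c^2/100$. In the true markets we conclude that
\[
R_++R_-\ge K\gamma_0^{2k}\sigma^2/16-O(\sigma^3T^3).
\]
Let $\sigma$ be a small constant multiple of $\gamma_0^{2k}T^{-3}$. The right side is then $\Omega(\gamma_0^{6k}T^{-6})$, and Proposition~\ref{prop:hide} applies for small enough $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
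The upper bounds are Theorems~\ref{thm:general} and~\ref{thm:crra}.

For the lower bounds with $u\neq\log$, apply Theorem~\ref{thm:lower} with $\epsilon=1/n$ and $\ell=\lfloor n^{1/20}\rfloor$. In case (a), take $k=\lfloor\log_2(\log n/\log\gamma^{-1})\rfloor$. In case (b), take $k=\lfloor\log n/(2\log\gamma^{-1})\rfloor$. For large $n$ the hypotheses hold and the markets have size at most $n$.

For $u=\log$, take a single period with payoffs $(1,1+\omega/2,1-\omega/2)$, where $\E\omega=\pm\delta$ and $\delta=3/\sqrt n$. The regrets of any portfolio in these two markets sum to at least $\delta^2>8/n$. As in the last step of Appendix~\ref{app:hide}, the two laws of the algorithm's portfolio must be at total variation distance more than $1/2$. Distinguishing these two coins takes $\Omega(\delta^{-2})=\Omega(n)$ samples.
\end{proof}

\section{Discussion}

Mossin \cite{Mossin} and Hakansson \cite{Hakansson} singled out power and logarithmic utility by asking when the future can be ignored. Theorem~\ref{thm:main} arrives at the same classes by asking how much of the future has to be simulated.

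Several ingredients are classical. Recursive evaluation at sampled histories follows \cite{KMN,GC,ZJ,CCG}. The view of policy iteration as Newton's method is due to Puterman and Brumelle \cite{PB} and earlier authors. Paired primal and dual bounds like \eqref{eq:tilt} and \eqref{eq:holder} are used by Guasoni and Robertson \cite{GR}, and our bound on $\E A^2$ is the usual energy inequality for increasing processes. The estimator $Z$ is the splitting method of Kahn and Harris \cite{KH}. The contraction in Theorem~\ref{thm:general} is a Bregman-gradient argument of the kind in \cite{LFN}. The passage from small risks to a quadratic model is in the spirit of Kramkov and S\^irbu \cite{KS}. Appendix~\ref{app:hide} composes a bound that is linear in the number of queries, a principle developed in query complexity by Ben-David, Blais, G\"o\"os and Maystre \cite{BBGM}.

Costs polynomial in $1/\epsilon$ are known for planning at a fixed discount factor \cite{Grill,BJKK}, and for smooth nested problems with a fixed number of stages \cite{SHK}. These results do not conflict with ours, in which the horizon grows with $1/\epsilon$.

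The results have three main limits. The lower bounds concern simulator access and unrestricted state spaces, so they do not apply to low-dimensional models given by formulas. The constants in the upper and lower exponents do not match, and the algorithms are not tuned for practical use. Finally, the classification does not cover utilities whose relative risk aversion is unbounded or crosses one. A natural next question is whether the trichotomy extends below $\rho_u=1$ when rare, exponentially large gains are excluded.

\appendix

\section{Proof of Proposition~\ref{prop:hide}}\label{app:hide}

\subsection{Disguising the Market}
We replace $\mathcal M_z$ by a random market whose labels do not reveal the types. Give each node $v$ at which a step begins an independent hidden fair sign $\chi(v)$. The visible outcome of the signal period at $v$ is a fair sign $j$, and we set $e=\chi(v)j$.

After the $\ell$ steps of a block, provide the exit and $N$ further successors, each of probability $c/N$. Each successor is the root of a block of the next lower level. Its hidden type is $+$ with probability $\lambda(M_\ell)$, independently of the others. The label of a node is its sequence of visible outcomes. All hidden variables are drawn once and belong to the market. Write $\mathbb P_z$ for the joint law of this market and the run of the algorithm.

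The signs $\chi$ only rename outcomes. For fixed $k$ and $\ell$, the number of nodes is bounded by a polynomial in $N$. By Hoeffding's inequality, with probability $1-o(1)$ as $N\to\infty$, every group of $N$ successors has a fraction of type $+$ within $N^{-1/3}$ of $\lambda(M_\ell)$. Utilities are bounded, because the payoffs are positive and finite in number. Backward induction then shows that the root objective is uniformly within $o(1)$ of $J_z$. Hence the first portfolio $\bb$ of an $\epsilon$-optimal algorithm satisfies
\begin{equation}\label{eq:regret}
\E_zR_z(\bb)\le\epsilon+o(1).
\end{equation}

\subsection{Likelihood Ratios}
Outside the blocks of level $0$, the simulator's answers do not depend on the hidden variables. We tell the algorithm the type of each level-$0$ block that it enters. After that, the answers inside the block reveal nothing more.

Fix a transcript with at most $q$ calls. It prescribes the types of at most $q$ blocks of level $0$. Its probability is a factor independent of $z$, times the probability that these blocks have the prescribed types.

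For a block with root $h$, let $P_h(\pm)$ be the probability that all prescriptions at or below $h$ hold, given that the block has type $\pm$. Put
\[
\beta(h)=\min\Big\{1,\ \Big|\log\frac{P_h(+)}{P_h(-)}\Big|\Big\}.
\]
At level $0$, $\beta=1$ for prescribed blocks and $\beta=0$ for the others. We claim that at higher levels
\begin{equation}\label{eq:decay}
\beta(h)\le\kappa\sum_{h'}\beta(h'),
\end{equation}
where $h'$ ranges over the roots of the blocks one level below $h$.

To prove this, write
\[
P_h(z)=\E_\chi\prod_{h'}f_{h'}(M(h')),\qquad f_{h'}(M)=\lambda(M)P_{h'}(+)+(1-\lambda(M))P_{h'}(-).
\]
Here $M(h')$ is the value of $M_\ell$ on the path to $h'$, computed by the rule of type $z$. Since $\lambda\in[1/4,3/4]$ and $|\lambda'|\le1/4$,
\[
|(\log f_{h'})'|\le\frac{|P_{h'}(+)-P_{h'}(-)|}{P_{h'}(+)+P_{h'}(-)}\le\beta(h').
\]
Change the rule for the increment of $M$ from $\kappa e\omega$ to $\kappa e$, at one node $v$ at a time. Condition on all hidden signs of the block except $\chi=\chi(v)$. Divide the roots $h'$ below $v$ into two groups, according to whether $\omega=+1$ or $\omega=-1$ in the step at $v$. Let $\beta_1$ and $\beta_2$ be the sums of $\beta(h')$ over these groups.

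Before the change, the product of the factors in group $i$ has the form $C_ie^{a_i\chi}$ with $|a_i|\le\kappa\beta_i$. The change replaces $\chi$ by $-\chi$ in the second group only. It therefore multiplies the average over $\chi$ by $\cosh(a_1-a_2)/\cosh(a_1+a_2)$. Integrating $\tanh t\le t$ for $t\ge0$ gives
\[
\Big|\log\frac{\cosh(a_1-a_2)}{\cosh(a_1+a_2)}\Big|\le2|a_1a_2|\le2\kappa^2\beta_1\beta_2 .
\]
This bound does not depend on the other signs, so it survives averaging over them. Each pair of roots is divided between the two groups at no more than one node $v$. Summing over $v$, we get
\[
\Big|\log\frac{P_h(+)}{P_h(-)}\Big|\le\kappa^2\Big(\sum_{h'}\beta(h')\Big)^2 .
\]
Since $\min\{1,t^2\}\le t$ for $t\ge0$, this proves \eqref{eq:decay}.

\subsection{The First Decision}
Take $q=\lfloor\ell^{k/2}/4\rfloor$. By \eqref{eq:decay}, the values of $\beta$ at the two blocks of level $k$ sum to at most $q\kappa^k\le1/4$. Every transcript with at most $q$ calls therefore has probabilities under $\mathbb P_+$ and $\mathbb P_-$ within a factor $e^{1/4}$ of each other.

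Suppose that the expected number of calls is below $\ell^{k/2}/16$ in every market. By Markov's inequality, more than $q$ calls are made with probability at most $1/4$. So the two laws of the first portfolio are at total variation distance at most $1/2$.

Let $\Gamma=\min(R_++R_-)$ and $\mathcal E=\{R_+(\bb)\ge\Gamma/2\}$. Outside $\mathcal E$ we have $R_-(\bb)\ge\Gamma/2$. Hence
\[
\E_+R_+(\bb)+\E_-R_-(\bb)\ge\frac\Gamma2\big(\mathbb P_+(\mathcal E)+1-\mathbb P_-(\mathcal E)\big)\ge\frac\Gamma4>2\epsilon .
\]
For large $N$ this contradicts \eqref{eq:regret}. \qed

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

It suffices to find three one-period markets whose value functions $V$ are $C^3$ near $w=1$, have $V''(1)<0$, and give affinely independent points $(V'(1),V''(1))$. Indeed, a signal period that selects one of the three realizes any convex combination of their value functions. We then take $(y_0,-K)$ to be the centroid of the three points.

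Since $\rho_u$ is continuous and not constant, there are $w_1<1<w_2$ for which the values $\rho_i=\rho_u(w_i)$ differ. Let $\nu_1,\nu_2>0$ satisfy $\sum_i\nu_i=\sum_i\nu_iw_i=1$. Put $p_i=\bar y\nu_i/u'(w_i)$, where $\bar y$ is chosen so that $p_1+p_2=1$. Then
\begin{equation}\label{eq:foc}
\sum_ip_iu'(w_i)(w_i-1)=0 .
\end{equation}

\emph{An interior optimum.} Let the risky asset pay $1+t(w_i-1)$ with probability $p_i$, where $t>1$ is small enough that both payoffs are positive. By \eqref{eq:foc}, the optimal fraction at $w=1$ is $1/t$, which is interior. For $w$ near $1$, the optimal terminal wealths $W_i$ are determined by
\[
p_iu'(W_i)=V'(w)\,\nu_i,\qquad\sum_i\nu_iW_i=w .
\]
By the implicit function theorem, $V'$ is $C^2$ near $1$. Differentiating gives
\begin{equation}\label{eq:interior}
(V'(1),V''(1))=\Big(\bar y,\ -\bar y\Big/\sum_i\frac{\nu_iw_i}{\rho_i}\Big).
\end{equation}

\emph{Corner optima.} Let the risky asset pay $w_i$ with probability $p_i'$, where $p_2<p_2'<1$. The sum in \eqref{eq:foc} is now positive. So for $w$ near $1$ all wealth goes into the risky asset, and $V(w)=\sum_ip_i'u(ww_i)$. Thus
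\[
(V'(1),V''(1))=\sum_ip_i'\,\big(y(w_i),\,-\rho_iy(w_i)\big).
\]
We have $y(w_1)>y(w_2)$, because $\rho_u\ge1$ and one of $\rho_1,\rho_2$ exceeds $1$. As $p'$ varies, these points therefore move along a non-vertical line. At $p'=p$, that line passes through $(\bar y,-\bar y\sum_i\nu_iw_i\rho_i)$.

The weighted arithmetic and harmonic means of $\rho_1\ne\rho_2$ differ, so the point \eqref{eq:interior} is not on this line. Together with any two corner markets, it gives the required triple. \qed

\end{document}
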